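\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Extremum seeking of generalized Nash equilibria: a short proof while the gain persists, and failure of the all-time estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao, Cai and Wei proposed a distributed extremum seeking algorithm for strongly monotone games with local and coupled constraints. Their main theorem bounds the error, for all time, by a $\mathcal{KL}$ term plus $O(1/w)$, where $w$ is the dither frequency. It assumes a lower bound on a gain that the algorithm itself reduces. For small initial dithers, large $w$ and slow amplitude adaptation, we prove the estimate for as long as that lower bound holds. The proof uses one change of variables and one Lyapunov function. If the lower bound is assumed only initially, the theorem is false: whenever the local constraints are inactive at the equilibrium, the all-time estimate fails from a dense set of initial states. With slower amplitude decay and correspondingly slower multiplier updates, our proof gives the estimate for all time, in the same parameter regime.
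\end{abstract}

\begin{IEEEkeywords}
Extremum seeking control, generalized Nash equilibrium, passivity, vanishing dither.
\end{IEEEkeywords}

\section{Introduction}
Players in a network can often measure their costs without having formulas for them. Extremum seeking control (ESC) lets such players approach a Nash equilibrium by probing with sinusoids \cite{Frihauf,Stankovic}. When the players share a constraint, the target is a generalized Nash equilibrium (GNE). An ESC scheme with a central coordinator was given for this problem in \cite{KG}. Xiao, Cai and Wei \cite{XCW} gave a distributed scheme, which combines an exact penalty, consensus on the multiplier, and dither amplitudes that adapt toward zero.

The proof of their main result, \cite[Theorem 1]{XCW}, passes through a reduced system, a boundary layer system, its average and a transformed system. We know of no other proof. The theorem assumes that the gains $k_ia_i^2$ exceed a positive threshold. However, the amplitudes $a_i$ are decaying states, so it matters when this hypothesis is imposed. A related difficulty is known for a single cost function. An amplitude law of this type was proposed in \cite{Wang}, and its convergence claim was disputed by Atta and Guay \cite{Atta}. The observation that the search can stall when the amplitude dies out belongs to that discussion.

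The contributions of this paper are the following.

1) We give a short proof of the estimate of \cite{XCW} up to the time when its gain hypothesis ceases to hold (Theorem~\ref{th1}). As in the proof in \cite{XCW}, the game is strongly monotone, the initial amplitudes are small, the dither is fast and the amplitudes adapt slowly. Table~\ref{tab} compares the two treatments.

2) We do not prove the all-time statement, because it is false when the gain hypothesis is imposed only initially. It fails for every game of the class whose local constraints are inactive at the GNE (Theorem~\ref{th2}), including the example in \cite{XCW}.

3) We modify the amplitude and multiplier laws so that, in the regime of 1), the dither vanishes and the estimate holds for all time (Theorem~\ref{th3}).

\begin{table}[t]
\caption{Comparison with the original theorem and proof}
\label{tab}
\centering
\begin{tabular}{l|cc}
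\hline
 & \cite{XCW} & Theorem \ref{th1}\\
\hline
consensus gain $\alpha$ & above a threshold & any $\alpha>0$\\
dither frequencies & five conditions & distinct\\
kinks of the penalty & not treated & treated\\
averaging theorem & used & not used\\
singular perturbations & used & not used\\
time range & all $t$ (claimed) & while gain persists\\
\hline
\end{tabular}
\end{table}

Our tools have well-known origins. The change of variables is the classical one of averaging \cite[Ch.~10]{Khalil}, and a version appears in \cite{XCW}. That a scalar dither averages nearby slopes of a nonsmooth function is explained in \cite{Williams}. Our energy function expresses the passivity of proportional-integral consensus and of gradient play \cite{Hatanaka,LiPavel}; see \cite{LiSu} for the primal-dual form of these multiplier dynamics. We add a small cross term, as in \cite{QuLi}, and a dead zone, as in adaptive control \cite{Slotine}. Slowly vanishing dithers appear in \cite{Stankovic,Yilmaz}.

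Section II describes the game. Section III contains the short proof. Section IV treats the infinite horizon in two special cases. Section V gives an example, and Section VI concludes.

\section{Problem Formulation}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the vector of ones, $\col$ for stacking, and $[s]^+=\max\{s,0\}$. The subdifferential of a convex function $P$ is $\partial P$. A continuous function $\beta(s,t)$ is of class $\mathcal{KL}$ if it increases from zero in $s$ and decreases to zero in $t$. A set is meagre if it is a countable union of nowhere dense sets. Differential inequalities are understood almost everywhere.

\subsection{Problem Formulation}
There are $N\ge2$ players on a connected undirected graph. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and pseudoinverse $L^\dagger$. Player $i$ chooses $x_i\in\mathbb R$ to minimize $J_i(x)$ subject to
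\begin{equation*}
g_{ij}(x_i)\le0\quad(j=1,\dots,m_i),\qquad \one^Tx=\one^Td .
\end{equation*}
Let $F_i=\partial J_i/\partial x_i$. The assumptions are those of \cite{XCW}.

\begin{assumption}\label{as1}
The functions $J_i$ and $g_{ij}$ are $C^2$ and convex in $x_i$. Some feasible point satisfies all local constraints strictly.
\end{assumption}

\begin{assumption}\label{as2}
There is $m>0$ with $(x-y)^T(F(x)-F(y))\ge m\|x-y\|^2$ for all $x,y\in\mathbb R^N$.
\end{assumption}

\begin{definition}
The variational GNE is the feasible point $x^*$ with $F(x^*)^T(x-x^*)\ge0$ for all feasible $x$.
\end{definition}

A continuous strongly monotone map on a nonempty closed convex set has exactly one such point \cite[Theorem 2.3.3]{FP}. By Slater's condition, there are KKT multipliers $\bar\mu\in\mathbb R$ and $\eta_{ij}\ge0$ with
\begin{equation}\label{kkt}
F_i(x^*)+\sum_j\eta_{ij}g_{ij}'(x_i^*)+\bar\mu=0,\quad \eta_{ij}g_{ij}(x_i^*)=0 .
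\end{equation}
As in \cite{XCW}, take $p_i>\max_j\eta_{ij}$ and set
\begin{equation*}
P_i(x_i)=p_i\sum_j[g_{ij}(x_i)]^+,\qquad \hat J_i=J_i+P_i .
\end{equation*}

Define the compact intervals $M_i=-F_i(x^*)-\partial P_i(x_i^*)$. Their intersection $M$ is the set of equilibrium multipliers. It contains $\bar\mu$ by \eqref{kkt}, because $P_i\ge\sum_j\eta_{ij}g_{ij}$ with equality at $x_i^*$.

For $\mu\in\mathbb R^N$, let $\mu^*$ be the point of $M\one$ nearest to $\mu$, and put $\tilde\mu=\mu-\mu^*$. If the multiplier is unique, as \cite{XCW} tacitly supposes, then $\mu^*=\bar\mu\one$. Let $\psi_i$ be $\mu_i$ minus its projection on $M_i$. If no local constraint is active at $x^*$, then $\psi=\tilde\mu$ and the next lemma is immediate.

\begin{lemma}\label{lem}
Under Assumptions \ref{as1}--\ref{as2}:

(a) $\|\psi\|\le\|\tilde\mu\|\le C(\|\psi\|+\|L\mu\|)$ for a constant $C$.

(b) For each bounded interval there is $C$ such that $\dist(\sigma,\partial P_i(x_i^*))\le C|s-x_i^*|$ for all $s$ in it and all $\sigma\in\partial P_i(s)$.
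\end{lemma}

Proof: (a) The first inequality holds since $M\one\subset\prod_iM_i$. Intervals with a common point satisfy $\dist(s,M)=\max_i\dist(s,M_i)$, which gives the second for $\mu=s\one$. Every $\mu$ is within $\|L\mu\|/\lambda_2$ of such a vector, and distance functions are $1$-Lipschitz.

(b) Each set $\{g_{ij}\le0\}$ is an interval. So $P_i$ agrees with a $C^2$ function on a short closed interval on each side of $x_i^*$, which proves the claim near $x_i^*$. Elsewhere it follows from boundedness of the subgradients.
$\hfill\blacksquare$

\section{Main Results}
The algorithm of \cite{XCW} is
\begin{equation}\label{alg}
\begin{aligned}
x_i&=\hat x_i+a_i\sin(w_it),\\
\dot{\hat x}_i&=-k_ia_i\hat J_i(x)\sin(w_it)-\tfrac12k_ia_i^2\mu_i,\\
\dot\mu&=\hat x-d-\alpha L\mu-z,\\
\dot z&=\alpha L\mu,\\
\dot a_i&=-\delta w_{li}a_i+\delta b_iw_{li}(\hat J_i(x)-n_i),\\
\dot n_i&=w_{hi}(\hat J_i(x)-n_i).
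\end{aligned}
\end{equation}
Here $w_i=w\bar w_i$, all parameters are positive, and the state space is the invariant hyperplane $\one^Tz=0$. Put $\tilde z=z-(x^*-d)$, so that $\one^T\tilde z=0$, and
\begin{gather*}
\Xi=\col(x-x^*,\tilde\mu,\tilde z,a,n-\hat J(x^*)),\qquad \bar a=\max_ia_i(t_0),\\
K_i=k_ia_i^2,\qquad K=\diag\{K_i\},\qquad \underline K=\min_iK_i .
\end{gather*}

Theorem 1 of \cite{XCW} assumes $\underline K>1/(2\phi m-1)$ and $\alpha>(4+\phi^2m)/(2\lambda_2)$ for some $\phi>1/(2m)$, together with nonresonance of the frequencies. It asserts that, for large $w$ and small $\delta$,
\begin{equation}\label{claim}
\|\Xi(t)\|\le\beta(\|\Xi(t_0)\|,t-t_0)+O(1/w)
\end{equation}
for all $t\ge t_0$, with $\beta\in\mathcal{KL}$. The initial state has $a_i(t_0)>0$ and $\|\Xi(t_0)\|\le\Delta$, where $\Delta$ is tied to $\bar a$. The gain hypothesis corresponds to $\kappa=1/(2\phi m-1)$ below.

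\begin{theorem}\label{th1}
Let Assumptions \ref{as1}--\ref{as2} hold and let the $\bar w_i$ be distinct. Fix $\Delta>0$ and $0<\kappa<\bar\kappa$. There are $a^\circ,\gamma,C>0$ independent of $k=(k_1,\dots,k_N)$, and for each $k$ there are $w^*,\delta^*,C_k>0$, with the following property. Suppose that $w>w^*$, $0<\delta<\delta^*$ and, for all $i$,
\begin{equation}\label{init}
\begin{gathered}
\|\Xi(t_0)\|\le\Delta,\qquad 0<a_i(t_0)\le a^\circ,\\
\underline K(t_0)>\kappa,\qquad k_i\bar a^2\le\bar\kappa .
\end{gathered}
\end{equation}
Then, up to the first time $t_1$ at which $\underline K=\kappa$, the solution of \eqref{alg} exists and satisfies
\begin{equation}\label{main}
\|\Xi(t)\|\le C\big(e^{-\gamma(t-t_0)}\|\Xi(t_0)\|+\bar a\big)+C_k/w .
\end{equation}
On $[t_0,t_1]$ it also satisfies \eqref{claim} with $\beta(s,t)=Cs(e^{-\gamma t}+e^{-\delta w_{l1}t})$. Moreover,
\begin{equation}\label{exit}
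\Big|t_1-t_0-\frac1\delta\min_i\frac{\ln(K_i(t_0)/\kappa)}{2w_{li}}\Big|\le C_k .
\end{equation}
\end{theorem}

Proof: Let $X=\col(\hat x-x^*,\tilde\mu,\tilde z)$, so $\|X(t_0)\|\le2\|\Xi(t_0)\|$. Take $a^\circ,\delta^*\le1$ and a radius $R>2\Delta$, to be fixed in Step 3. We work on the largest interval $[t_0,t_2)$ on which
\begin{equation}\label{boot}
\|X\|<R,\qquad \max_ia_i<2\bar a,\qquad \underline K>\kappa .
\end{equation}
Positive constants $c,C$ and those in $O(\cdot)$ may depend on $R$, but not on $k$, $w$, $\delta$ or the solution. Constants $C_k$ may also depend on $k$. On this interval $a_i>0$ and $\kappa\le K_i\le4\bar\kappa$. Also $\hat J(x)$ is bounded, hence so is $n$. Therefore $\|\dot a\|\le C\delta$ and $\|\dot{\hat x}\|\le C_k\|a\|$.

\emph{Step 1: Removing the oscillation.} Expanding only the smooth part $J_i$ gives $\hat J_i(x)\sin(w_it)=\ell_i(\hat x,a,wt)+O(\|a\|^2)$, where
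\begin{align*}
\ell_i(\hat x,a,\tau)=\Big[&J_i(\hat x)+\sum_j\partial_jJ_i(\hat x)a_j\sin(\bar w_j\tau)\\
&+P_i(\hat x_i+a_i\sin(\bar w_i\tau))\Big]\sin(\bar w_i\tau).
\end{align*}
Since the frequencies are distinct, the mean of $\ell_i$ in $\tau$ is $\bar\ell_i=\frac12a_i(F_i(\hat x)+\sigma_i)$, with
\begin{equation*}
\sigma_i=\frac1\pi\int_0^{2\pi}\frac{P_i(\hat x_i+a_i\sin\tau)-P_i(\hat x_i)}{a_i\sin\tau}\sin^2\tau\,d\tau .
\end{equation*}
This is a weighted average of chord slopes of a convex function. Hence $\sigma_i\in\partial P_i(\zeta_i)$ for some $\zeta_i$ with $|\zeta_i-\hat x_i|\le a_i$.

The function $\ell_i-\bar\ell_i$ is a finite sum of zero-mean periodic functions of $\tau$ with fixed periods. So $H_i=\int_0^\tau(\ell_i-\bar\ell_i)\,d\tau'$ is bounded and Lipschitz in $(\hat x,a)$ on bounded sets, uniformly in $\tau$. Set
\begin{equation*}
y_i=\hat x_i+k_ia_iH_i(\hat x,a,wt)/w .
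\end{equation*}
Then $\|y-\hat x\|\le C_k/w$, and differentiation gives
\begin{multline}\label{err}
\big|\dot y_i+\tfrac12K_i(F_i(\hat x)+\sigma_i+\mu_i)\big|\\
\le Ck_i\|a\|^3+C_k(\|a\|^2+\|\dot a\|)/w .
\end{multline}
Note that $k_i\|a\|^3\le C\bar a$. Put $\tilde y=y-x^*$ and $r=2\bar a+C_k/w$, with $C_k$ large enough, and take $a^\circ$ and $1/w^*$ so small that $r\le1$. Then $|\zeta_i-y_i|\le r$ and
\begin{equation}\label{sys}
\begin{aligned}
\dot y&=-\tfrac12K(F(y)+\sigma+\mu)+O(r),\\
\dot\mu&=\tilde y-\alpha L\mu-\tilde z+O(r),\qquad \dot{\tilde z}=\alpha L\mu .
\end{aligned}
\end{equation}

\emph{Step 2: The Lyapunov function.} Let $q_i=\sgn(\tilde y_i)[|\tilde y_i|-r]^+$, so that $q=\tilde y+O(r)$. We use $W=V+\varepsilon U$, where
\begin{align*}
V&=q^TK^{-1}q+\tfrac12\|\tilde\mu\|^2+\tfrac1{2\alpha}\tilde z^TL^\dagger\tilde z+r^2,\\
U&=\psi^T\tilde y+\mu^T\tilde z .
\end{align*}
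Write $\theta=\|\col(\tilde y,\tilde\mu,\tilde z,r)\|$ and $\nu=\|\tilde y\|+\|L\mu\|$. Then $c_1\theta^2\le V\le c_2\theta^2$, with $c_1,c_2>0$ depending only on $\kappa,\bar\kappa,\alpha,L$. Also $|U|\le\theta^2$, since $\mu^T\tilde z=\tilde\mu^T\tilde z$ and $\|\psi\|\le\|\tilde\mu\|$.

If $q_i\ne0$, then $\zeta_i-x_i^*$ has the sign of $q_i$. Since $-F_i(x^*)-\mu_i^*\in\partial P_i(x_i^*)$, convexity gives $q^T(\sigma+F(x^*)+\mu^*)\ge0$. With Assumption \ref{as2}, this yields
\begin{equation*}
q^T(F(y)+\sigma+\mu)\ge m\|\tilde y\|^2+\tilde y^T\tilde\mu-Cr\theta .
\end{equation*}
The gradient of $\frac12\|\tilde\mu\|^2=\frac12\dist(\mu,M\one)^2$ is $\tilde\mu$, and $\tilde z^TL^\dagger L\mu=\tilde z^T\tilde\mu$. So the two middle terms of $V$ have derivative $\tilde y^T\tilde\mu-\alpha\mu^TL\mu+O(r\theta)$. The terms $\tilde y^T\tilde\mu$ cancel in $\dot V$, and $\mu^TL\mu\ge\|L\mu\|^2/\lambda_N$. Hence
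\begin{equation}\label{dV}
\dot V\le-c\nu^2+Cr\theta+C\|\dot K\|\theta^2 .
\end{equation}

By Lemma \ref{lem}(b), $F_i(y)+\sigma_i=-\chi_i+O(\nu+r)$ for some $\chi_i\in M_i$. The definition of $\psi$ gives $\psi_i(\mu_i-\chi_i)\ge\psi_i^2$ and $\|\dot\psi\|\le\|\dot\mu\|\le C\theta$. Thus
\begin{align}
\dot U&=\psi^T\dot y+\dot\mu^T\tilde z+\dot\psi^T\tilde y+\alpha\tilde\mu^TL\mu\nonumber\\
&\le-\tfrac\kappa2\|\psi\|^2-\|\tilde z\|^2+C(\nu+r)\theta\nonumber\\
&\le-c\theta^2+C(\nu^2+r^2),\label{dU}
\end{align}
where the last line uses Lemma \ref{lem}(a) and Young's inequality.

Fix $\varepsilon\le c_1/2$ so small that \eqref{dV} absorbs the $\nu^2$ term of $\varepsilon\dot U$. As $\|\dot K\|\le C_k\delta$, a small $\delta^*$ and Young's inequality give
\begin{equation}\label{dW}
\dot W\le-2\gamma W+Cr^2
\end{equation}
for some $\gamma\in(0,\min_iw_{hi})$ independent of $k$.

\emph{Step 3: Conclusion.} Let $\Gamma=2\sqrt{c_2/c_1}$. Integrating \eqref{dW} and using $|\theta-\|X\||\le2r$, we obtain
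\begin{equation}\label{X}
\|X(t)\|\le2\Gamma e^{-\gamma(t-t_0)}\|\Xi(t_0)\|+Cr .
\end{equation}
As $\Gamma$ does not depend on $R$, we may take $R=2\Gamma\Delta+1$. For small $a^\circ$ and $1/w^*$, \eqref{X} then gives $\|X\|\le R-\frac12$.

Next, $\hat a_i=a_i-\delta b_iw_{li}n_i/w_{hi}$ satisfies $\dot{\hat a}_i=-\delta w_{li}a_i=-\delta w_{li}(\hat a_i+O(\delta))$. Hence
\begin{equation}\label{amp}
a_i(t)=a_i(t_0)e^{-\delta w_{li}(t-t_0)}+O(\delta).
\end{equation}
Reduce $\delta^*$ so that this error is at most $\frac12\sqrt{\kappa/k_i}$. Since $a_i>\sqrt{\kappa/k_i}$, we get $a_i\le\frac32\bar a$ and
\begin{equation}\label{abar}
\bar a\sqrt{\kappa/\bar\kappa}\le\sqrt{\kappa/k_1}\le2\bar a\,e^{-\delta w_{l1}(t-t_0)} .
\end{equation}
So $t_2$ is finite, and only the last condition in \eqref{boot} can fail there. Thus $t_2=t_1$, and \eqref{amp} at $t_1$ gives \eqref{exit}.

Finally, $n_i-\hat J_i(x^*)$ is the state of a first-order filter with rate $w_{hi}>\gamma$ and input $O(\|X\|+\bar a)$. So \eqref{X} implies \eqref{main}. Inserting \eqref{abar} and $\bar a\le\|\Xi(t_0)\|$ in \eqref{main} gives \eqref{claim}.
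$\hfill\blacksquare$

\begin{remark}
On $[t_0,t_1]$ the amplitudes fall only by a bounded factor, so \eqref{main} is more informative than \eqref{claim}. For any $\Delta$, its residual is made arbitrarily small by taking $\bar a$ small, $k_i$ of order $\bar a^{-2}$, and then $w$ large. The transient rate $\gamma$ is independent of $\delta$, while the interval has length of order $1/\delta$. Smallness of $\bar a$ relative to $\Delta$ is also required in the proof in \cite{XCW}.
\end{remark}

\begin{remark}
The weights $K^{-1}$ and $L^\dagger$ make the coupling terms cancel, which is why no threshold on $\alpha$ or $\kappa$ is needed. The term $U$ supplies damping in the direction $\tilde\mu=\one$. In \cite[(12)]{XCW} that damping is taken from $\tilde\mu^TL\tilde\mu\ge\lambda_2\|\tilde\mu\|^2$, which fails in this direction.
\end{remark}

\section{Special Cases}
By \eqref{exit}, the gain hypothesis expires in finite time along every solution covered by Theorem \ref{th1}. We now consider the infinite horizon.

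\subsection{Games with Inactive Local Constraints}
Fix $t_0$ and all parameters except $w$ and $\delta$. Call an initial state of \eqref{alg} \emph{good} if, for every sufficiently small $\delta$, its solution exists for all $t\ge t_0$ when $w$ is large and
\begin{equation*}
\lim_{w\to\infty}\limsup_{t\to\infty}\|\Xi(t)\|=0 .
\end{equation*}
Any state from which \eqref{claim} holds for all time is good. This remains so if $w^*$, $\delta^*$, $\beta$ and the constant in $O(1/w)$ depend on the state, and the last two also on $\delta$.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1}--\ref{as2} hold, and let $g_{ij}(x_i^*)<0$ for all $i,j$. Then the good states form a meagre set. In particular, every nonempty open set of initial states contains one from which the all-time estimate \eqref{claim} fails.
\end{theorem}

The reason is that a late displacement of $\hat x$ is never corrected, while $\one^T\dot\mu=\one^T(\hat x-d)$ integrates it forever.

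Proof: Fix $\delta$; constants may now depend on $\delta$ and $k$. We find $R,w_0>0$ such that, for all $w>w_0$ and $T_0\ge t_0$, the following closed set $\mathcal S$ has empty interior. It consists of the states at time $T_0$ whose solutions satisfy $\|\Xi(t)\|\le R$ for all $t\ge T_0$.

This suffices. The flow from $t_0$ to $T_0$ is a homeomorphism between open sets, so the preimage of $\mathcal S$ is nowhere dense. Every good state lies in such a preimage with $\delta$ rational and $w,T_0$ integers. The last assertion then follows from Baire's theorem.

Near $x^*$ we have $\hat J=J$, and $\mu^*$ is constant. Put $e=J(\hat x)-n$ and $E=J(x)-J(\hat x)$. Then
\begin{align*}
\dot a_i&=-\delta w_{li}a_i+\delta b_iw_{li}(e_i+E_i),\\
\dot e_i&=-w_{hi}(e_i+E_i)+\nabla J_i(\hat x)^T\dot{\hat x}.
\end{align*}
With $u=\col(a,e)$ and $\xi=\col(\hat x-x^*,\tilde\mu)$, write
\begin{equation*}
\dot{\hat x}=f(t,\xi,u),\qquad \dot u=Au+h(t,\xi,u),
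\end{equation*}
where $h$ collects the terms containing $E$ and $\dot{\hat x}$. The constant matrix $A$ is triangular with negative diagonal. Choose $\lambda>0$ and an inner product, with norm $|\cdot|$, such that $\langle u,Au\rangle\le-2\lambda|u|^2$.

Both $f$ and $h$ vanish at $u=0$. Their $u$-derivatives are bounded and Lipschitz near $(\xi,u)=0$, uniformly in $t$ and $w$. Hence their Lipschitz constants in $\xi$ are $O(|u|)$. Moreover, $\partial_uh(t,0,0)=\sum_jG_j\sin(w_jt)$ for constant matrices $G_j$ independent of $w$. Set $B=\sum_jG_j\cos(w_jt)/w_j$ and $v=(I+B)u$. Then $\dot v=Av+\tilde h$, where
\begin{equation*}
\tilde h=h-\partial_uh(t,0,0)u+Bh+(BA-AB)u .
\end{equation*}
For $\|\xi\|+|v|=O(R)$, the $v$-derivative of $\tilde h$ is $O(R+1/w)$. Choose $R$ and $1/w_0$ so small that its norm is at most $\lambda$. Two solutions starting in $\mathcal S$, the second marked by primes, then satisfy
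\begin{equation}\label{diff}
\begin{aligned}
\tfrac{d}{dt}|v|&\le-\lambda|v|,\\
\tfrac{d}{dt}|v'-v|&\le-\lambda|v'-v|+C|v|\,\|\xi'-\xi\|,\\
\|\dot{\hat x}'-\dot{\hat x}\|&\le C|v'-v|+C|v|\,\|\xi'-\xi\| .
\end{aligned}
\end{equation}

Suppose the first solution starts in the interior of $\mathcal S$, and let $T>T_0$. The flow is an open map. So, for small $\epsilon>0$, a second solution starting in $\mathcal S$ has the same $(\mu,z,v)$ at time $T$ and
\begin{equation*}
\hat x'(T)=\hat x(T)+\epsilon\one/\sqrt N .
\end{equation*}
Let $D=\sup_{t\ge T}\|\hat x'-\hat x\|$, which is finite. The function
\begin{equation*}
Q=\|\mu'-\mu\|^2+\alpha^{-1}(z'-z)^TL^\dagger(z'-z)
\end{equation*}
satisfies $Q(T)=0$ and $\dot Q\le2(\mu'-\mu)^T(\hat x'-\hat x)\le2D\sqrt Q$. Hence $\|\xi'-\xi\|\le D(1+t-T)$. Integrating \eqref{diff} gives
\begin{align*}
\int_T^\infty\|\dot{\hat x}'-\dot{\hat x}\|\,dt&\le CD\int_T^\infty|v|(1+t-T)\,dt\\
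&\le C'D|v(T)|,
\end{align*}
with $C'$ independent of $T$ and $\epsilon$.

Choose $T$ so large that $C'|v(T)|\le\frac13$. Then $D\le\epsilon+D/3$, so $\hat x'-\hat x$ stays within $D/3\le\epsilon/2$ of $\epsilon\one/\sqrt N$. Consequently
\begin{equation*}
\tfrac{d}{dt}\one^T(\mu'-\mu)=\one^T(\hat x'-\hat x)\ge\epsilon\sqrt N/2,\qquad t\ge T .
\end{equation*}
This contradicts the boundedness of $\mu$ and $\mu'$.
$\hfill\blacksquare$

\begin{remark}
Theorem \ref{th2} concerns the whole error $\Xi$, including the multipliers, as does \eqref{claim}. We make no claim about whether the strategies alone remain near $x^*$ after $t_1$.
\end{remark}

\subsection{Slowly Decaying Dithers}
The obstruction disappears if the gain is not integrable and the multipliers slow down with it. Let $\rho(t)=(1+2\delta(t-t_0))^{-1/2}$, which each player can compute from a common clock. In \eqref{alg}, replace the laws for $a$, $\mu$ and $z$ by
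\begin{equation}\label{new}
\begin{gathered}
a(t)=\rho(t)a(t_0),\qquad \dot z=\rho^2\alpha L\mu,\\
\dot\mu=\rho^2(\hat x-d-\alpha L\mu-z).
\end{gathered}
\end{equation}

\begin{theorem}\label{th3}
Under the hypotheses of Theorem \ref{th1}, including \eqref{init}, and with constants quantified as there, the modified algorithm satisfies
\begin{equation*}
\|\Xi(t)\|\le\frac{C\|\Xi(t_0)\|}{\sqrt{1+2\delta(t-t_0)}}+\frac{C_k}{w}\qquad\text{for all }t\ge t_0 .
\end{equation*}
\end{theorem}

Proof: Work on the largest interval on which $\|X\|<R$, with $R$ as before. We have $\dot\rho=-\delta\rho^3$, so $\rho=e^{-\delta s}$ in the time $s=\int_{t_0}^t\rho^2\,dt'$. Inequality \eqref{err} still holds, because the equation for $\hat x$ is unchanged. Its right side is now at most $\rho^2(C\bar a\rho+C_k/w)$. Dividing by $\rho^2$ gives \eqref{sys} in the time $s$, with the constant matrix $K(t_0)$ and with $r=2\bar a\rho+C_k/w$.

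The only change in Step 2 is that $r$ varies, with $|dr/ds|\le\delta r$. This adds $O(r\theta)$ to $dV/ds$ and does not affect $U$. So \eqref{dW} holds in the time $s$. Take $\delta^*\le\gamma/2$. Then
\begin{equation*}
\int_0^se^{-2\gamma(s-s')}r(s')^2\,ds'\le r(s)^2/\gamma,
\end{equation*}
and hence $\|X\|\le2\Gamma e^{-\gamma s}\|\Xi(t_0)\|+Cr$. As in Step 3, $\|X\|$ never reaches $R$. Since $e^{-\gamma s}\le\rho$ and $\bar a\le\|\Xi(t_0)\|$,
\begin{equation*}
\|X\|+\|a\|\le C\rho\|\Xi(t_0)\|+C_k/w .
\end{equation*}
The filter state $n-\hat J(x^*)$ inherits this bound, because $\rho(t')\le e^{\delta(t-t')}\rho(t)$ for $t'\le t$ and $\delta<\frac12\min_iw_{hi}$.
$\hfill\blacksquare$

\section{Example}
The Cournot game simulated in \cite{XCW} has four players on a ring, the constraint $\one^Tx=16$, and
\begin{equation*}
F_i(x)=2.04x_i+0.04\,\one^Tx+2i-5 .
\end{equation*}
Thus $m=2.04$, $\lambda_2=2$ and $x_i^*=4+(5-2i)/2.04$. The point $x^*\approx(5.47,4.49,3.51,2.53)$ is interior to the local constraint set $[1,7]\times[2,6]\times[2,5]\times[0,4]$, so Theorem~\ref{th2} applies.

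Take the values $k_i=3$, $a_i(0)=0.2$ and the frequency ratios $100:101:103:98$ used there. With $\phi=3$ and $\alpha=6$, the gain and frequency hypotheses of \cite[Theorem 1]{XCW} hold at $t_0=0$, also for nearby amplitudes. Nevertheless, there is no nonempty open set of initial states on which its all-time conclusion holds.

\section{Conclusions}
For small initial amplitudes, fast dither and slow adaptation, the estimate of \cite{XCW} follows from one change of variables and one Lyapunov function, for as long as the gain hypothesis holds. When the local constraints are inactive at the GNE, it cannot be extended to all time on any nonempty open set of initial states. With the modification \eqref{new}, the same argument gives it for all time. The long-run behavior of the strategies alone under the original algorithm is not settled here.

\end{document}
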